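\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{corr}{Corollary}
\newtheorem{lemm}{Lemma}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\begin{document}
\title[Identifying generic Hidden Markov Models]{Identifying generic Hidden Markov Models on 3-connected planar graphs and lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We show that almost every Markov chain on a given 3-connected planar graph is determined, up to finitely many possibilities, by the dynamics of any three states on a common face. On a 4-connected planar triangulation, the four states of two adjacent faces determine almost every chain uniquely, although the zero forcing number can grow linearly with the number of states. On a $d$-dimensional rectangular lattice of any size, $d$ and $d+1$ suitably placed states achieve the same two goals.
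\end{abstract}
\maketitle

\section{Introduction}
When only a few states of a Markov chain can be observed, all information about the others has to come from the excursions which the chain makes between observations. Burgarth~\cite{burgarth} showed that this information determines a combinatorially symmetric chain whenever the observed states form a zero forcing set of its graph. Such sets are often large. They contain at least $n$ states of an $n\times n$ lattice, and about a sixth or more of the states of some 4-connected planar triangulations.

A count of parameters suggests that far fewer might do. If $k$ out of $S$ states identify a typical chain, then its graph has at most $kS-\binom{k+1}{2}$ edges (Lemma~\ref{count}). For $k=3$ this is $3S-6$, the largest number of edges of a planar graph. The coincidence leads us to ask: can a planar Markov chain, however large, be identified from three of its states?

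The zero forcing criterion holds for all values of the parameters, and so does its counterpart for symmetric networks~\cite{waarde}. Identification for almost all values, up to finitely many possibilities, is the usual notion in the theory of linear compartmental models. There it is understood for bidirected trees with one input and one output~\cite{trees}, for directed cycles~\cite{cycles}, and for some inductively built families~\cite{mse}. The survey~\cite[Questions 5.2 and 5.4]{survey} asks for results beyond trees and cycles and for minimal sets of inputs and outputs, and~\cite{adding} gives algorithms which add inputs and outputs to a given model. We know of no earlier bound independent of $S$ for triangulations or for lattices.

We find that the answer is yes for almost every chain on a 3-connected planar graph, up to a finite ambiguity. It is enough that, for some choice of edge lengths, the unique shortest paths from the observed states cover the edges (Theorem~\ref{criterion}). Schnyder woods provide such lengths for any three states on a face (Theorem~\ref{planar}). On a 4-connected triangulation a fourth state, completing an adjacent face, removes the ambiguity. It even identifies the graph among all 4-connected planar graphs of the same order (Theorem~\ref{unique}). For almost every chain on a $d$-dimensional lattice, $d$ states leave finitely many possibilities and $d+1$ leave one (Theorem~\ref{lattice}). In the two planar theorems, neither the number of states nor the connectivity can be lowered in general. Unlike the proof in~\cite{burgarth}, ours give no explicit reconstruction, and we do not study sensitivity to noise.

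\section{Setup}
Let $G=(V,E)$ be a connected simple graph with $S$ vertices, and write $N(a)$ for the set of neighbours of $a$. A complex matrix $M$ \emph{has graph $G$} if, for $i\ne j$, we have $M_{ij}\neq0$ exactly when $\{i,j\}\in E$. The diagonal is unrestricted, and $M_{ij}$ need not equal $M_{ji}$. A \emph{chain on $G$} is a row stochastic matrix $P$ with graph $G$. We write $e_i$ for the standard basis vectors and $\one$ for their sum.

The \emph{dynamics} of $M$ on a non-empty set $A\subseteq V$ is the family of numbers $(M^n)_{ab}$ with $a,b\in A$ and $n\ge0$. For a chain, these can be estimated arbitrarily well by observing $A$~\cite[Lemma 1]{burgarth}. We denote by $\tau(M,A)$ the transcendence degree over $\mathbb Q$ of the field which they generate.

\begin{defn}[Genericity]
A chain on $G$ is generic if its $2|E|$ non-zero off-diagonal entries are algebraically independent over $\mathbb Q$. A matrix with graph $G$ is free if these entries together with the $S$ diagonal entries are algebraically independent over $\mathbb Q$.
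\end{defn}
Lebesgue almost every chain on $G$ is generic. In our theorems only the true chain is assumed generic, and no such assumption is made on its competitors. The role of zero forcing is taken by the following notion.

\begin{defn}[Geodesic sets]
A non-empty set $A$ of vertices of a connected graph is geodesic if the edges can be given positive lengths such that every edge with an end outside $A$ lies on a path which starts in $A$ and is the only shortest path between its ends.
\end{defn}
The lengths are auxiliary and have nothing to do with the transition probabilities. Any one vertex of a tree forms a geodesic set, and supersets of geodesic sets are geodesic. With all lengths equal, the definition is close to that of the distance-edge-monitoring sets of~\cite{dem}, which were introduced to detect the failure of an edge.

\section{Main results}
We begin with free matrices. The idea is to expand the eigenvectors around a diagonal matrix, where each of them is localised at one vertex $m$. Its value at an observed vertex $a$ is then dominated by the shortest path from $a$ to $m$. The expansion is standard perturbation theory, and bounding a dimension by means of leading terms is also a standard device (compare~\cite{draisma}).

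\begin{lemm}\label{expansion}
Let $M$ be a free matrix with connected graph $G$.
\begin{enumerate}
\item[(i)] Every $e_a$ is a cyclic vector of $M$ and of $M^\top$.
\item[(ii)] If $A$ is geodesic, then $\tau(M,A)\ge |A|+2|E|$.
\end{enumerate}
\end{lemm}
\begin{proof}
Regard the diagonal entries $\delta_i$ and the non-zero off-diagonal entries $w_{ij}$ as indeterminates, and work with formal power series in $w$ over $\mathbb Q(\delta)$. By Hensel's lemma, $M$ has for each $m\in V$ an eigenvalue $\lambda_m$ with constant term $\delta_m$. Deleting row and column $m$ from $\lambda_mI-M$ leaves an invertible matrix. Expanding its inverse, we find that the right eigenvector with $x_m(m)=1$ is
\begin{equation}\label{walks}
x_m(a)=\sum_{a=i_0,\ldots,i_r=m}\ \prod_{s=0}^{r-1}\frac{w_{i_si_{s+1}}}{\lambda_m-\delta_{i_s}},
\end{equation}
where the sum is over the walks in $G$ which meet $m$ only at their end. The same formula with $w_{i_{s+1}i_s}$ gives a left eigenvector $y_m$. We rescale it by a series with constant term $1$ so that $y_m^\top x_m=1$. Then
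\begin{equation}\label{spectral}
(M^n)_{ab}=\sum_{m\in V}\lambda_m^n\,x_m(a)\,y_m(b).
\end{equation}

Given positive edge lengths, let $w_{ij}$ and $w_{ji}$ have the length of $\{i,j\}$ as their weight. The \emph{leading part} of a non-zero series is the sum of its terms of least weight. The leading part of $x_m(a)$ is obtained from~\eqref{walks} by keeping only the shortest paths and replacing $\lambda_m$ by $\delta_m$. Nothing cancels, since different paths give different monomials. The same holds for $y_m(a)$. In particular all these series are non-zero. As the eigenvalues are distinct, this proves (i).

For (ii), use lengths which show that $A$ is geodesic. Let $\mathcal F$ consist of the series $\lambda_m$, $x_m(a)$ and $y_m(a)$ with $m\in V$ and $a\in A$, together with the $w_{ab}$ with $a,b\in A$. We claim that the leading parts of $\mathcal F$ generate $\mathbb Q(\delta,w)$. Those of the $\lambda_m$ are the $\delta_m$. An edge with an end outside $A$ is the last step $p\to m$ of a unique shortest path from some $a\in A$. Its initial segment is the unique shortest path from $a$ to $p$. Hence the quotient of the leading parts of $x_m(a)$ and $x_p(a)$ is $w_{pm}$ times a non-zero element of $\mathbb Q(\delta)$. In the same way $y_m(a)$ and $y_p(a)$ provide $w_{mp}$, which proves the claim.

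Series with algebraically independent leading parts are algebraically independent, because the terms of least weight in a relation among them would be a relation among their leading parts. So $\mathbb Q(\mathcal F)$ has transcendence degree at least $S+2|E|$.

Let $\mathbb K$ be the field generated by the dynamics on $A$. It contains the $w_{ab}$. For $a\in A$, equation~\eqref{spectral} shows that the $S\times S$ Hankel matrix of the sequence $(M^n)_{aa}$ is invertible. By the Cayley--Hamilton theorem, the characteristic polynomial of $M$ therefore has coefficients in $\mathbb K$. So the $\lambda_m$ are algebraic over $\mathbb K$. Solving the Vandermonde system~\eqref{spectral}, we see that the products $x_m(a)y_m(b)$ with $a,b\in A$ are algebraic too. For fixed $m$, these products determine all their factors once one factor is known. If $m\in A$ we know $x_m(m)=1$. For each $m\notin A$ we adjoin one factor to $\mathbb K$. All of $\mathcal F$ is algebraic over the resulting field, so that $\tau(M,A)+S-|A|\ge S+2|E|$.
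\end{proof}

Conjugation by a diagonal matrix which equals $1$ on $A$ leaves the dynamics on $A$ unchanged. To remove this freedom, fix a spanning forest of $G$ with set of roots $A$. Call a matrix $X$ with graph $G$ \emph{normalised} if $X_{ij}=1$ whenever $i$ is the parent of $j$. Each class under these conjugations contains exactly one normalised matrix.

\begin{lemm}\label{finite}
Let $A$ be geodesic in $G$, and let $M$ be diagonally conjugate to a free matrix with graph $G$. Then only finitely many normalised matrices with graph $G$ have the same dynamics on $A$ as $M$.
\end{lemm}
\begin{proof}
Conjugating $M$ and all its competitors by a fixed diagonal matrix does not change the number of classes, so we may assume that $M$ is free. A normalised competitor has $|A|+2|E|$ entries which are not prescribed. They generate a field containing the field $\mathbb K$ of the dynamics. By Lemma~\ref{expansion}(ii) they are algebraic over $\mathbb K$, which is countable. The competitors thus form a countable constructible subset of a complex affine space, and such a set is finite.
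\end{proof}

The next Lemma transfers these facts to Markov chains.

\begin{lemm}\label{lift}
Let $P$ be a generic chain on $G$. Let $t,\Delta_1,\ldots,\Delta_S$ be algebraically independent over the field of its entries, and put $\Delta=\diag(\Delta_i)$. Then $M=\Delta P\Delta^{-1}+tI$ is free. If $A$ is geodesic, then $\tau(P,A)=2|E|$.
\end{lemm}
\begin{proof}
Since $P$ is irreducible, $1+t$ is a simple eigenvalue of $M$, with eigenvector $\Delta\one$. Hence $t$, the ratios $\Delta_i/\Delta_j$ and the entries of $P$ are algebraic over the field generated by the entries of $M$. That field has therefore transcendence degree $1+(S-1)+2|E|$, and $M$ is free. Its dynamics on $A$ is a rational function of the dynamics of $P$, of $t$, and of $|A|-1$ ratios. So $\tau(M,A)\le\tau(P,A)+|A|$, and Lemma~\ref{expansion}(ii) gives $\tau(P,A)\ge2|E|$. The reverse inequality is clear.
\end{proof}
In particular, a generic chain has distinct diagonal entries and satisfies the conclusion of Lemma~\ref{expansion}(i). We can now state our general criterion.

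\begin{thm}\label{criterion}
Let $P$ be a generic chain on a connected graph $G$, and let $A$ be geodesic. Then only finitely many chains on $G$ have the same dynamics on $A$ as $P$.
\end{thm}
\begin{proof}
A complex matrix with graph $G$ and row sums $1$ is specified by $2|E|$ entries. If it has the dynamics of $P$, then by Lemma~\ref{lift} these entries are algebraic over the field of the dynamics. We conclude as in Lemma~\ref{finite}.
\end{proof}

To apply this to planar graphs we use Schnyder woods, introduced for triangulations in~\cite{schnyder}. We need the following facts about the 3-connected case, see~\cite{felsner} and~\cite[Chapter 2]{book}. Let $a_1,a_2,a_3$ be distinct vertices on the outer face of a 3-connected plane graph.
\begin{enumerate}
\item[(W1)] There are spanning trees $\mathcal T_1,\mathcal T_2,\mathcal T_3$, with $\mathcal T_i$ directed towards $a_i$, such that each edge belongs either to one tree, or to two trees in opposite directions.
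\item[(W2)] The three tree paths from a vertex $v$ divide the bounded faces into three regions $R_i(v)$, with $R_i(v)$ opposite to $a_i$. If $u\to v$ belongs to $\mathcal T_i$, then $R_i(u)\subsetneq R_i(v)$ and $R_j(v)\subseteq R_j(u)$ for $j\ne i$. If the edge belongs to $\mathcal T_i$ only, all three inclusions are strict.
\end{enumerate}
The last assertion reflects the fact that such an edge enters $v$ through the interior of $R_i(v)$. Both adjacent faces then lie in $R_i(v)$, while each $R_j(u)$ with $j\neq i$ contains one of them.

\begin{thm}\label{planar}
Let $G$ be a 3-connected plane graph, and let $A$ contain three vertices on a common face. Then $A$ is geodesic. Hence a generic chain on $G$ is determined by its dynamics on $A$ up to finitely many possibilities.
\end{thm}
\begin{proof}
Take that face as the outer face, and let $r_i(v)$ be the number of faces in $R_i(v)$. Give the edge $\{u,v\}$ the length
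\[
\ell(u,v)=\max_i|r_i(v)-r_i(u)|>0 .
\]
The three differences $r_i(v)-r_i(u)$ have sum zero. If the edge belongs to a single tree and is traversed in the direction of that tree, then by (W2) the difference for that tree is $\ell$ and the other two lie strictly between $-\ell$ and $0$. If $u\to v$ belongs to $\mathcal T_i$ and $v\to u$ to $\mathcal T_j$, then the differences for $i$, $j$ and the third index are $\ell$, $-\ell$ and $0$. So for every step from a vertex $u$ to a neighbour $v$,
\[
r_i(v)-r_i(u)\le\ell(u,v),
\]
with equality exactly when $u\to v$ belongs to $\mathcal T_i$. A path from $u$ to $a_i$ therefore has length at least $r_i(a_i)-r_i(u)$, and only the path in $\mathcal T_i$ attains this bound. By (W1) these paths cover all edges. Theorem~\ref{criterion} completes the proof.
\end{proof}

Let us turn to uniqueness. Suppose that $P$ and $P'$ are generic chains on connected graphs $G$ and $G'$ with the same vertex set, and that they have the same dynamics on $A$. By the cyclicity of the $e_a$, both are minimal realisations of this dynamics. Two minimal realisations are related by a similarity which respects inputs and outputs~\cite{kailath}. Thus there is a matrix $T$ with
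\begin{equation}\label{similar}
P'=TPT^{-1},\qquad Te_a=T^\top e_a=e_a\quad(a\in A),\qquad T\one=\one .
\end{equation}
The last equation holds because $T\one$ is fixed by the irreducible chain $P'$ and equals $1$ on $A$. We say that $T$ is \emph{resolved} on $K\supseteq A$ if it is block diagonal with respect to $K$ and $V\setminus K$, and $Te_b=e_{\sigma b}$ for all $b\in K$ and some permutation $\sigma$ of $K$. Initially $T$ is resolved on $A$, and we wish to enlarge this set.

The following Lemma replaces the forcing step of~\cite{burgarth}. If a resolved state can be spared, then $T$ is essentially independent of the transitions at that state, and so it has to respect its neighbourhood. A similar use of redundancy is known in rigidity theory, where graphs that stay rigid after the deletion of any vertex are globally rigid~\cite{tanigawa}. We write $N'$ for neighbourhoods in $G'$.

\begin{lemm}\label{spare}
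Let $P,P'$ be generic chains satisfying~\eqref{similar}, with $T$ resolved on $K$. Let $a\in K$ be such that $G-a$ is connected and $K\setminus\{a\}$ is geodesic in $G-a$. Then
\[
T_{ji}=(T^{-1})_{ij}=0\qquad\text{whenever } j\in N'(\sigma a)\setminus K\text{ and } i\notin N(a)\setminus K .
\]
\end{lemm}
\begin{proof}
For $i\in K$ this follows from the block structure, so let $i\notin K$. Choose $t$ and $\Delta$ algebraically independent over the entries of both chains, and form the free matrices $M$ and $M'$ of Lemma~\ref{lift}. For an invertible diagonal matrix $\Lambda$, put
\[
\widetilde M=\Lambda M\Lambda^{-1},\qquad U=\Delta T\Delta^{-1}\Lambda^{-1},\qquad\text{so that}\quad U\widetilde M=M'U .
\]
Let $X$ be $\widetilde M$ without row and column $a$, and let $X'$ be $M'$ without row and column $\sigma a$. Choose $\Lambda$ on $K$ so that $Ue_b=e_{\sigma b}$ for $b\in K$. Then choose it outside $K$ so that $X$ is normalised with respect to $K\setminus\{a\}$. Removing column $a$ and row $\sigma a$ from $U$ leaves a matrix $W$ with $WX=X'W$.

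Let $\mathbb F$ be the algebraic closure of the field generated by the entries of $X'$. For $b,c\in K\setminus\{a\}$ we have $(X^n)_{bc}=(X'^n)_{\sigma b,\sigma c}\in\mathbb F$. By Lemma~\ref{finite} applied to $G-a$, the matrix $X$ belongs to a finite set defined over $\mathbb F$, so its entries lie in $\mathbb F$. Moreover $WX^ne_b=X'^ne_{\sigma b}$, and the vectors $X^ne_b$ span by Lemma~\ref{expansion}(i). Hence $W$, $U$ and $U^{-1}$ have entries in $\mathbb F$.

Since $i$ is not adjacent to $a$ in $G$,
\[
0=\widetilde M_{ia}=\sum_{j\notin K}(U^{-1})_{ij}M'_{j,\sigma a},\qquad
0=\widetilde M_{ai}=\sum_{j\notin K}M'_{\sigma a,j}U_{ji}.
\]
As $M'$ is free, the non-zero entries in its row and column $\sigma a$ are algebraically independent over $\mathbb F$. Their coefficients in these equations must vanish. Finally, $U$ and $U^{-1}$ have the same zero patterns as $T$ and $T^{-1}$.
\end{proof}

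\begin{thm}\label{unique}
Let $P$ be a generic chain on a 4-connected planar triangulation $G$, and let $A$ consist of the four vertices of two faces which share an edge. Then no other chain on $G$ has the same dynamics on $A$. More generally, if a chain $P'$ on any 4-connected planar graph $G'$ with the same vertex set has this dynamics, then $P'$ arises from $P$ by relabelling the hidden states.
\end{thm}
\begin{proof}
By Theorem~\ref{planar} and Lemma~\ref{lift}, $\tau(P',A)=\tau(P,A)=6S-12$. Since $G'$ has at most $3S-6$ edges, $P'$ is generic, and we obtain $T$ as in~\eqref{similar}.

The graphs $G$ and $G'$ agree on $A$, and in a 4-connected plane graph every triangle bounds a face. So the two triangles in $A$ are faces of both graphs. After deleting any vertex $a$, both graphs are still 3-connected and have three vertices of $A$ on a common face. Indeed, either one of the two triangles survives, or $a$ is adjacent to the other three vertices of $A$, which then lie on the face created by the deletion. By Theorem~\ref{planar}, for every $K\supseteq A$ the set $K\setminus\{a\}$ is geodesic in $G-a$ and in $G'-a$.

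Suppose that, after relabelling the hidden states of $P'$, the matrix $T$ is resolved on some $K\ne V$ with $\sigma$ the identity. For $a\in K$, let $\Pi_a$ and $\Pi'_a$ be the coordinate projections onto $N(a)\setminus K$ and $N'(a)\setminus K$. Lemma~\ref{spare} gives $\Pi'_aT(I-\Pi_a)=0$. With the roles of the chains exchanged, it gives $(I-\Pi'_a)T\Pi_a=0$. Together,
\begin{equation}\label{projections}
T\Pi_aT^{-1}=\Pi'_a\qquad(a\in K).
\end{equation}
Some but not all faces of $G$ have their three vertices in $K$. As the dual graph is connected, there are adjacent faces $abc$ and $abv$ with $a,b,c\in K$ and $v\notin K$. Every triangle is a face, so $c$ and $v$ are the only common neighbours of $a$ and $b$. Thus $\Pi_a\Pi_b=e_ve_v^\top$. By~\eqref{projections}, $T$ conjugates this matrix to a coordinate projection of rank one, say $e_{v'}e_{v'}^\top$ with $v'\notin K$. Exchange the labels $v$ and $v'$ in $P'$. Then $T$ commutes with $e_ve_v^\top$, and $T\one=\one$ shows that it is resolved on $K\cup\{v\}$, again with $\sigma$ the identity. By induction we reach $T=I$.

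If $G'=G$ from the start, then $\Pi'_a=\Pi_a$ and $v'=v$ at every step. No relabelling takes place, and $P'=P$.
\end{proof}

The method is not restricted to planar graphs. For $d\ge2$ and $n_1,\ldots,n_d\ge2$, the \emph{lattice} has vertex set $\prod_j\{0,\ldots,n_j-1\}$ and edges $\{x,x+u_j\}$, where $u_1,\ldots,u_d$ are the unit vectors. Let $c=(n_1-1,\ldots,n_d-1)$ be the corner opposite the origin.

\begin{thm}\label{lattice}
Among the chains on a given lattice, a generic chain is determined up to finitely many possibilities by its dynamics on $\{u_1,\ldots,u_d\}$, and uniquely by its dynamics on $\{u_1,\ldots,u_d,c\}$.
\end{thm}
\begin{proof}
Read indices modulo $d$. Give the edge $\{x,x+u_j\}$ the length $1-\varepsilon\rho$, where $\rho$ is the least $r\in\{1,\ldots,d-1\}$ with $x_{j+r}>0$, and $\rho=d$ if there is none. Take $\varepsilon>0$ so small that shortest paths have the least possible number of edges.

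If $v_k>0$, a shortest path from $u_k$ to $v$ is then increasing, and its number of steps in each direction is fixed. Along it $x_k>0$, so a step in direction $j$ has $\rho$ at most the representative of $k-j$ in $\{1,\ldots,d\}$. Equality holds exactly when no step has yet been taken in a direction which follows $j$ in the list $k,k+1,\ldots,k+d-1$. Hence the unique shortest path takes the directions in the order of this list. Given an edge $\{v-u_j,v\}$ with $v\neq u_j$, let $k$ be the first of $j+1,\ldots,j+d$ with $v_k>0$. Then the shortest path from $u_k$ to $v$ ends with this edge. The remaining edges $\{u_j,0\}$ are unique shortest paths themselves. So $\{u_1,\ldots,u_d\}$ is geodesic, and Theorem~\ref{criterion} gives the first claim.

Now let $A=\{u_1,\ldots,u_d,c\}$, and let $P'$ be a chain on the lattice with the same dynamics on $A$ as the generic chain $P$. By Lemma~\ref{lift}, $P'$ is generic, so we have~\eqref{similar}. Let $L_s$ be the level of vertices with coordinate sum $s$, and put $K_s=A\cup\bigcup_{r\ge s}L_r$. We show by downward induction on $s\ge2$ that $T$ is resolved on $K_s$, with $\sigma$ preserving levels. For the top level $\{c\}$ this is~\eqref{similar}.

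Assume it for some $s\ge3$, and let $a\in L_s$. The graph $G-a$ is connected. Each of its edges with an end outside $K_s$ has both ends at level at most $s$, so the path chosen for it above avoids $a$. Hence Lemma~\ref{spare} applies to every $a\in L_s$. Since $\sigma$ permutes $L_s$ and the sets $N(a)\setminus K_s$ have union $L_{s-1}$, we get $T_{ji}=(T^{-1})_{ij}=0$ for $j\in L_{s-1}$ and $i\notin L_{s-1}$. So $T$ preserves both the coordinate subspace of $L_{s-1}$ and that of its complement. There are no edges within $L_{s-1}$. The corresponding block of $T$ therefore conjugates a diagonal matrix with distinct entries to a diagonal matrix. Its row sums are $1$, so it is a permutation matrix. This completes the induction.

Only the origin lies outside $K_2$, so $T$ is a permutation matrix. It describes an automorphism of the lattice which preserves levels and fixes $L_0$ and $L_1$ pointwise. A vertex at level two or more is determined by its set of neighbours in the level below. Hence $T=I$.
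\end{proof}

\section{Discussion of requirements}
We first prove the count mentioned in the introduction.

\begin{lemm}\label{count}
Let $P$ be a generic chain on a connected graph $G$, and let $|A|=k\geq 1$. If $|E|>kS-\binom{k+1}2$, then a continuum of chains on $G$ has the same dynamics on $A$ as $P$.
\end{lemm}
\begin{proof}
Put $h=S-k$. More than $kh$ edges have a hidden end. The real matrices $X$ which are supported on the hidden rows and columns and satisfy $X\one=0$ form a space of dimension $h(h-1)$. For these, $B=XP-PX$ has zero row sums and vanishes on $A\times A$. Of the $h(h-1)+2kh$ other off-diagonal positions, fewer than $h(h-1)$ are non-edges. So for some $X\ne0$ the matrix $B$ vanishes on all non-edges. We have $B\neq0$, since otherwise $XP^ne_a=P^nXe_a=0$ for $a\in A$ and all $n$, contradicting cyclicity. The derivative of $P^n$ in the direction $B$ is $XP^n-P^nX$, which vanishes on $A\times A$.

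The dynamics is determined by its terms with $n\le2S$. The differential of this polynomial map thus has a kernel at $P$. Its rank is maximal at a generic point, hence locally constant, and the constant rank theorem gives the claim.
\end{proof}

\begin{corr}
The least number of observed states which determine a generic chain up to finitely many possibilities is $3$ for every planar triangulation with $S\ge4$, and $d$ for every $d$-dimensional lattice with all $n_j\ge d$.
\end{corr}
\begin{proof}
A triangulation has $3S-6>2S-3$ edges, and such a lattice has $S\sum_j(1-1/n_j)\ge(d-1)S$ edges. Combine Lemma~\ref{count} with Theorems~\ref{planar} and~\ref{lattice}.
\end{proof}

Next, 2-connectivity would not suffice in Theorem~\ref{planar}. Take $r$ disjoint edges and join all their ends to two further vertices. This graph is planar and 2-connected. If fewer than $r$ states are observed, both ends of one of the $r$ edges are hidden. On this pair we may conjugate by any $2\times2$ matrix close to $I$ with row sums $1$. For a generic chain this gives a continuum of competitors.

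Is the fourth state in Theorem~\ref{unique} needed? Consider the octahedron, observed on one face. Let $C$ be the cyclic shift of order three, with $C_{i,i+1}=1$, and set
\[
P=\begin{pmatrix}Z&X\\Y&Z\end{pmatrix},\qquad X=\frac{2C+C^2}6,\quad Y=\frac{C+2C^2}6,\quad Z=\frac{I+C+C^2}6 ,
\]
where the first three states are observed. Conjugation by $I\oplus R$ keeps the zeros and the row sums provided that
\begin{equation}\label{nine}
\diag(RY)=\diag(XR^{-1})=0,\qquad R\one=\one .
\end{equation}
These nine equations have the solution $R_0=XY^{-1}$, which exchanges $X$ and $Y$ and so gives a second chain. To linearise them, write $R=(I+\Xi)R_0$, $p_i=\Xi_{i,i+1}$ and $q_i=\Xi_{i,i-1}$. We obtain
\[
p_i+2q_i=0,\qquad q_{i+1}+2p_{i-1}=0,\qquad\Xi\one=0 .
\]
Thus $q_{i+1}=4q_{i-1}$ for all $i$ modulo $3$, which forces $\Xi=0$. By the implicit function theorem the second solution persists for all chains near $P$, including generic ones. Three states which do not form a face do even worse: they leave more than nine edges with a hidden end, and the proof of Lemma~\ref{count} applies.

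The same example shows that 4-connectivity matters. Start with a triangulation on $m$ vertices, and insert into each of its $2m-4$ faces three vertices which form an octahedron with that face. This gives a 3-connected triangulation with $S=7m-12$. If fewer than $2m-4=(2S-4)/7$ states are observed, one inserted triple is hidden. Choose a chain with the blocks $\eta X$, $Y$ and $Z$ for the transitions into, out of and within this triple, where $\eta>0$ is small. The equations~\eqref{nine} are unchanged, so uniqueness fails on an open set of chains. Here three states reduce the problem to finitely many candidates, but a positive fraction of all states is needed to choose between them.

To compare Theorem~\ref{unique} with zero forcing, take a 3-connected planar quadrangulation on $m$ vertices. Place a wheel with four spokes in each of its $m-2$ faces, and triangulate by joining each corner of the face to two consecutive vertices of the rim. The result has $S=6m-10$ vertices and no separating triangle, so it is 4-connected. No vertex outside a wheel has exactly one neighbour in it. Every zero forcing set must therefore meet every wheel, and has at least $(S-2)/6$ elements, whereas four states identify a generic chain. It was suggested in~\cite{burgarth} that identifiability might be governed by the maximum nullity instead. For generic chains this is not so: the $n\times n$ lattice has maximum nullity $n$~\cite{aim}, and three states suffice.

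We do not know whether four suitably placed states give generic uniqueness on every 4-connected planar graph, or whether $d$ states already do so on large $d$-dimensional lattices.

\section{Continuous time Markov chains}
A continuous time chain on $G$ is a matrix $Q$ with graph $G$, non-negative off-diagonal entries and zero row sums. We call it generic under the same condition as before. As in~\cite{burgarth}, the observed functions $\exp(tQ)_{ab}$ with $a,b\in A$ carry the same information as the numbers $(Q^n)_{ab}$.

\begin{thm}
Theorems~\ref{criterion}--\ref{lattice} hold for continuous time chains, under the same assumptions on the graph, the observed states and genericity.
\end{thm}
\begin{proof}
For a large integer $\nu$, the matrix $P=I+Q/\nu$ is a discrete time chain with the same graph as $Q$. It is generic if $Q$ is, and the two dynamics on $A$ determine each other. Every competitor $Q'$ gives a matrix $I+Q'/\nu$ with row sums $1$ and the dynamics of $P$. The proof of Theorem~\ref{criterion} did not use positivity of the competitors, so the finiteness statements follow. For the uniqueness statements, choose $\nu$ large enough for both $Q$ and a given competitor $Q'$.
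\end{proof}

\end{document}
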